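# Learning the Linear Quadratic Regulator from Nonlinear Observations Takes κ+1 Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear quadratic regulator with an observed state can be learned from one batch of open-loop data. In the RichLQR of Mhammedi et al. (2020), the state is seen through an unknown nonlinear map, and their algorithm collects new data and trains a new decoder for every time step. We ask how many such rounds are needed. The worst-case answer is exactly $\kappa+1$, where $\kappa$ is the controllability index, however long the horizon and however fine the accuracy. With $r\le\kappa$ rounds, the sample complexity is $\Psi^{\Theta(d/r)}$ up to polynomial factors, where $d$ is the latent dimension and $\Psi$ bounds the system's conditioning. We also show, system by system, that one round of training is worth one measurement of the state.

## 1 Introduction

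A perception module inside a feedback loop changes the distribution of its own inputs. The usual remedy is to deploy the controller, collect data, retrain, and repeat. Episodes within one deployment can run in parallel, so the number of deployments is often the scarce resource.

Mhammedi et al. (2020) call this distribution shift *trajectory mismatch*. Their algorithm overcomes it with about $T$ rounds of data collection for horizon $T$. In their model, the latent dynamics can already be identified in the first round, so every later round serves only to train decoders. This suggests the question that we answer here:

> *How many times must the decoder be retrained, and what does it cost to retrain less often?*

### 1.1 LQR with Rich Observations in Rounds

The latent state $x_t\in\mathbb R^d$, input $u_t\in\mathbb R^{d_u}$ and observation $y_t$ obey
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t\sim q(\cdot\mid x_t).$$
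The cost is $c_t=\|x_t\|_Q^2+\|u_t\|_R^2$, and $J_T(\pi)=\mathbb E_\pi\frac1T\sum_{t=1}^Tc_t$. Of the system matrices, only $R$ is known. The benchmark $\pi_\infty$ plays $u_t=Kx_t$, where $K$ is the optimal infinite-horizon gain.

**Assumption 1 (Decodability and realizability).** The learner has a finite class $\mathcal F$ containing a function $f_\star$ with $f_\star(y)=x$ whenever $y\sim q(\cdot\mid x)$.

A policy is a randomized map from the current episode's observations and past inputs to the next input. In one **round**, the learner fixes a list of policies, runs an episode of each, and then receives all observations and costs. We write $n\ge1$ for the total number of episodes. An episode contains at most $H$ observations. Some such cap is needed, since otherwise a policy could run an entire learning algorithm within one episode.

The parameters $\kappa$ and $\Psi$ are defined in Section 1.3. Our first result is that $\kappa$ rounds are not enough, even if only the decoder is unknown.

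**Theorem 1.1 (Lower bound).** *Let $1\le r\le\kappa$, let $d$ be a multiple of $\kappa+1$, and let $\Psi\ge(14(\kappa+1))^8$ and $H>T\ge2\kappa$. There is a known latent system of controllability index $\kappa$ satisfying Assumptions 2–3, and a class with $\log|\mathcal F|=O(rH(d\log\Psi+\log H))$, such that the following holds. Any $r$-round learner that achieves $\mathbb E[J_T(\hat\pi)-J_T(\pi_\infty)]\le1$ for every emission satisfying Assumption 1 needs*
$$n\ \ge\ \frac{\Psi^{d/(10r)}}{6(\kappa+1)H}.$$

These instances satisfy all the assumptions of Mhammedi et al. with polynomial parameters, so their algorithm learns them efficiently. The hardness comes entirely from the limit on rounds.

**Our algorithm.** The lower bound is sharp, both in its threshold and in its exponent.

**Theorem 1.2 (Main theorem).** *Under Assumptions 1–3, for all $r,T\ge1$ and $\varepsilon\in(0,1)$, an $r$-round algorithm with $H=2\kappa+1$ returns a policy $u_t=\hat\pi_t(y_t)$ with $\mathbb E|J_T(\hat\pi)-J_T(\pi_\infty)|\le\varepsilon$. Up to logarithmic factors, it uses*
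$$n=\mathrm{poly}(\Psi,d,T)\,\log(2|\mathcal F|)\cdot\begin{cases}\varepsilon^{-2},& r\ge\kappa+1,\\ \Psi^{O(d/r)}\,\varepsilon^{-6},& r\le\kappa.\end{cases}$$
*It accesses $\mathcal F$ only through least-squares regression.*

Thus the $(\kappa+1)$-st round takes the sample complexity from $\Psi^{\Theta(d/\kappa)}$ to polynomial. In particular, every fully actuated system can be learned in two rounds. Section 3 gives a characterization for individual systems, which shows that one round is insufficient for on-policy decoding even when $A=I/2$ and $B=I$.

### 1.2 Our approach

**Key challenge: Feedback reaches states that open-loop inputs miss.** By cancelling noise, a controller confines the state to a set that is exponentially unlikely without feedback. Reaching that set requires a decoder for the states along the way. In our lower bound, the state records how many consecutive cancellations have succeeded, and longer streaks use different parts of the decoder. A round can extend the streak by more than one step only through luck.

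**Our solution: Bridges.** Controllability lets us erase the initial state in $\kappa$ steps and substitute a synthetic one. A policy of length $\kappa$, which we call a *bridge*, can therefore reproduce the optimal state distribution at any time $\tau$. Decoding along it takes $\kappa+1$ rounds, and all values of $\tau$ are handled in parallel.

The bridge's endpoint imposes only $d$ linear constraints on its $\kappa d_u$ inputs. We add large noise in all other directions, after which the inputs differ from white noise by only $O(d\log\Psi)$ nats. With fewer rounds, we split this budget into $r$ parts and cover one part per round by chance.

### 1.3 Technical Preliminaries

Let $P$ solve the discrete algebraic Riccati equation, so that $K=-(R+B^\top PB)^{-1}B^\top PA$. Write $A_\star=A+BK$ and $\mathcal C_j=[A^{j-1}B\mid\cdots\mid B]$. The controllability index is the least $j$ for which $\mathcal C_j$ has rank $d$.

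**Assumption 2 (Gaussian noise).** The vectors $x_0\sim\mathcal N(0,\Sigma_0)$ and $w_t\sim\mathcal N(0,\Sigma_w)$ are independent.

**Assumption 3 (Parameter bounds).** We have $d_u\le d$ and $Q,R\succeq I$. The learner knows $\kappa$ and $\Psi\ge\max(2,\kappa)$ such that $\sigma_d(\mathcal C_\kappa)\ge1/\Psi$. The operator norms of $B,Q,R,P,K,\Sigma_0,\Sigma_w,\Sigma_w^{-1}$ and of all powers of $A$ are at most $\Psi$.

The Riccati equation gives $\|A_\star^j\|^2\le\Psi(1-1/\Psi)^j$. Hence the covariance $\Sigma_t^\star$ of $x_t$ under $\pi_\infty$ lies between $I/\Psi$ and $\Psi^3I$ for $t\ge1$.

**Notation.** Each regression uses $N$ episodes, and $\varrho=\log(2|\mathcal F|)/N\le1$. The symbol $\lesssim$ hides factors polynomial in $\Psi,d,T,\log N$. The map $\mathrm{clip}_b$ is projection onto the ball of radius $b$.

### 1.4 Related Work

The closest work is Mhammedi et al. (2020). We borrow their device of rolling in with learned decoders and rolling out with noise, which is related to forward training (Ross and Bagnell, 2010). They use about $T$ rounds and order $\varepsilon^{-6}$ episodes. They also need a growth condition on $\mathcal F$ and a rank condition on an inverse-dynamics matrix. We need neither, but we use the observed costs to train decoders, which they do not. Cost supervision was analyzed for linear observations by Tian et al. (2022, 2026), where open-loop data suffice. Song et al. (2024) and Amortila et al. (2024) treat more general latent dynamics without limiting adaptivity.

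Huang et al. (2022) show that linear MDPs need a number of deployments nearly linear in the horizon; see also Johnson et al. (2024). Our lower bound shares their idea of a frontier of knowledge that advances slowly, but here the latent dynamics are known and Gaussian. Encrypted emissions were used for computational lower bounds by Golowich et al. (2024), whereas ours are information-theoretic. Steering to a prescribed Gaussian law is classical (Hotz and Skelton, 1987; Chen et al., 2016), as is the link between feedback and entropy reduction (Touchette and Lloyd, 2000).

## 2 An Algorithm with Few Rounds

**Algorithm overview.** Phase I estimates the latent system from open-loop data. Phase II designs a bridge for each target time and collects no data. Phase III learns decoders along the bridges. The first round of Phase III is open-loop and independent of the estimates, so it runs together with Phase I.

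Fix $\gamma=\Psi^c$ for a large absolute constant $c$, and set $\sigma^2=(\kappa+1)\gamma$. *Playing noise* means drawing independent inputs from $\mathcal N(0,\sigma^2I)$.

### 2.1 Predicting States from Costs

Since $R$ is known, the costs reveal $\|x_t\|_Q^2$. Define the stacked label and matrix
$$L_t=\frac1{2\sigma^2}\Big(\|x_{t+j}\|_Q^2\,u_{t:t+j-1}\Big)_{j=1}^\kappa,\qquad \Phi=\big(\mathcal C_j^\top QA^j\big)_{j=1}^\kappa .$$

**Lemma 2.1.** *Suppose the inputs from time $t$ onward are fresh, independent and symmetric, with covariance $\sigma^2I$. Then the conditional mean of $L_t$, given the trajectory through $y_t$, is $\Phi x_t$.*

The matrix $\Phi$ can have a kernel, but it retains what the bridge needs.

**Lemma 2.2.** *There is a matrix $\Lambda$ with $(Kx,A_\star^\kappa x)=\Lambda\Phi x$ for all $x$ and $\|\Lambda\|\le\Psi^{O(1)}$. It is given by an explicit formula in $A,B,Q,R,P,K$.*

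To *fit a decoder at time $t$* under a policy, we run $N$ episodes that follow the policy before time $t$ and then play noise. We regress each clipped coordinate of $L_t$ on the class
$$\{y\mapsto\langle a,\mathrm{clip}\,f(y)\rangle:\ f\in\mathcal F,\ \|a\|\le\Psi^c\}.$$

**Proposition 2.3.** *Suppose that each input is the sum of a vector of norm at most $D$ and a centered Gaussian with covariance at most $D^2I$. Suppose also that $1/\sigma$ and the episode length are at most $D$. With suitable clipping radii, the fitted decoder $\hat\phi$ satisfies*
$$\mathbb E\|\hat\phi(y_t)-\Phi x_t\|^2\le\mathrm{poly}(D,\Psi,d,\log N)\,\varrho$$
*under the same policy. The time $t$ may be a stopping time.*

### 2.2 Phase I: System Identification

This phase uses independent batches of episodes that play noise throughout.

With $u=u_{0:\kappa}$, let $\widehat{\mathcal G}$ be the sample mean of $(uu^\top-\sigma^2I)\|x_{\kappa+1}\|_Q^2/(2\sigma^4)$. Choose $\hat X$ with $d$ rows to minimize $\|\hat X^\top\hat X-\widehat{\mathcal G}\|_F$. Let $\hat B$ be its last block, and let $\hat A$ be its first $\kappa$ blocks times the pseudoinverse of its last $\kappa$ blocks. Taking the state cost to be $I$, compute $\hat P,\hat K,\hat\Lambda$.

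For $\tau>\kappa$ we also need
$$Z_\tau=A_\star^\kappa\Sigma^\star_{\tau-\kappa}(A_\star^\kappa)^\top=\mathrm{Cov}(A_\star^{\tau-\kappa}A_\star^\kappa x_0)+\sum_{i<\tau-\kappa}\mathrm{Cov}(A_\star^iA_\star^\kappa w_0).$$
Observe that
$$A_\star^\kappa w_0=A_\star^\kappa x_1-A_\star(A_\star^\kappa x_0)-A_\star^\kappa B(u_0-Kx_0).$$
We fit decoders at times $0$ and $1$, apply $\hat\Lambda$, and form $\hat Z_\tau$ from empirical second moments on a fresh batch.

**Theorem 2.4 (Guarantee for Phase I).** *There is an orthogonal matrix $O$, determined by the first batch, with the following property. In the coordinates $x\mapsto OQ^{1/2}x$, let $\Delta$ be the largest error in the estimates of $B,K,P,\Lambda,(Z_\tau)_{\kappa<\tau\le T}$ and $(A^j,A_\star^j)_{j\le T+2\kappa}$. Then $\mathbb E\min(\Delta^2,1)\lesssim\varrho$.*

We use these coordinates for the rest of the upper bound. The vector $\Phi x$ is unchanged, the parameter bounds hold with $\Psi^{O(1)}$, and $\Sigma_w\succeq I/\Psi$ still holds. Phase I *succeeds* if $\Delta$ is below a sufficiently small $1/\mathrm{poly}(\Psi,d,T)$. It fails with probability $\lesssim\varrho$. If degenerate estimates leave any step undefined, the algorithm returns the zero policy.

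### 2.3 Phase II: Building a Bridge to the Optimal Path

Fix $\tau\in\{0,\dots,T\}$ and let $\ell=\min(\tau,\kappa)$. Set $\bar r=r$ if $r\le\kappa$, and $\bar r=d$ otherwise. Define
$$\eta^2=\frac1{6\bar r\Psi},\qquad V=\Big(\frac{I}{\kappa\gamma}+\frac{\widehat{\mathcal C}_\ell^\top\widehat{\mathcal C}_\ell}{\eta^2}\Big)^{-1}.$$
Draw $\xi_{0:\ell-1}\sim\mathcal N(0,V)$. If $\tau>\kappa$, also draw $z\sim\mathcal N(0,\hat Z_\tau+\eta^2I)$ and put $v_{0:\kappa-1}=\mathcal C_\kappa^+(z-A_\star^\kappa x_0)$. Otherwise put $z=0$ and $v=0$.

Let $x_t^\star$ be the trajectory that $\pi_\infty$ would produce from the same $x_0$ and the same process noise. The **ideal bridge** plays
$$u_t=\bar u_t+\xi_t,\qquad \bar u_t=Kx_t^\star+v_t,\qquad t<\ell .$$
This is a causal policy, because
$$Kx_t^\star=Kx_t-\sum_{s<t}KA_\star^{t-1-s}B(u_s-Kx_s).\tag{1}$$
Given $z$ and the trajectory through $y_t$, its input has law $\mathcal N(m_t,V_t)$, where
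$$m_t=\bar u_t+\mathbb E[\xi_t\mid\xi_{<t}=u_{<t}-\bar u_{<t}],\qquad V_t=\mathrm{Cov}(\xi_t\mid\xi_{<t}).\tag{2}$$
We also set $m_\ell=Kx_\ell$. Each $m_t$ is linear in $z$, past inputs, $Kx_0,\dots,Kx_t$ and $A_\star^\kappa x_0$.

To compare the bridge with noise, define
$$\theta_t=\tfrac12\log\det(\sigma^2V_t^{-1})\ge0,\qquad\Theta=\sum_{t<\ell}\theta_t,\qquad W_{s,t}=\prod_{j=s}^{t-1}\frac{\mathcal N(u_j;m_j,V_j)}{\mathcal N(u_j;0,\sigma^2I)}.$$

**Theorem 2.5 (Guarantee for Phase II).** *If Phase I succeeds, the ideal bridge has the following properties.*

1. *The density of $\mathcal N(0,\Sigma_\tau^\star)$ with respect to the law of $x_\ell$ is at most $e^{d/(2\bar r)}$.*
2. *If $r\le\kappa$, then $\Theta=O(d\log\Psi)$.*
3. *For $s\le t\le\ell$, we have $\mathbb E\,W_{s,t}^{1/2}\le\exp\big(\frac32\sum_{j=s}^{t-1}\theta_j\big)$.*

### 2.4 Phase III: Decoding Observations Along the Bridge

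Split $\{0,\dots,\ell\}$ into consecutive intervals $I_k=\{t_k,\dots,t_{k+1}-1\}$, $k=1,\dots,r'$. If $r>\kappa$, use singletons. Otherwise, make each interval in turn as long as possible subject to
$$\sum_{j=t_k}^{t_{k+1}-2}\theta_j\le\Theta/r .$$
Every interval except the last then has $\sum_{j\in I_k}\theta_j>\Theta/r$, so $r'\le r$.

Round $k$ executes the following steps for all $\tau$ in parallel.

1. Let $\mathbb Q_k$ be the policy that draws $z$, uses the learned input laws before time $t_k$, and then plays noise.
2. For each $s<t_{k+1}$, fit a decoder $\hat\phi_{k,s}$ at time $s$ under $\mathbb Q_k$.
3. For $t\in I_k$, compute $\hat m_t$ from the formula for $m_t$, using the estimated matrices and substituting $\hat\Lambda\hat\phi_{k,s}(y_s)$ for $(Kx_s,A_\star^\kappa x_s)$. For $t<\ell$, the learned input law is $\mathcal N(\mathrm{clip}_b\,\hat m_t,V_t)$, with $b=c\sigma\sqrt{d\log(2N)}$.

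The intervals are not yet known in round 1, so that round collects data for all $s\le\kappa$. The output for time $\tau$ is $\hat\pi_\tau=\mathrm{clip}_b\,\hat m_\ell$, which is a function of a single observation.

**Theorem 2.6 (Guarantee for Phase III).** *Let $e_\tau=\mathbb E_{\pi_\infty}\|\hat\pi_\tau(y_\tau)-Kx_\tau\|^2$. Then*
$$\mathbb E\big[e_\tau\mathbf 1\{\text{Phase I succeeds}\}\big]\lesssim\begin{cases}\varrho,&r>\kappa,\\ \Psi^{O(d/r)}\varrho^{1/3},&r\le\kappa.\end{cases}$$

## 3 Extensions

**Individual systems.** We now ask how many rounds a given system needs for on-policy decoding. In this section the latent system is known, $\Sigma_0\succeq I/\Psi$, and $\|A^{-\kappa}\|\le\Psi$. All inputs must have norm at most some $U\ge1$.

Let $\mu=\frac1T\sum_{t=1}^T\mathcal N(0,\Sigma_t^\star)$ be the optimal state distribution. Fix $\delta\in(0,1/2)$ and $\alpha=\delta/(16\sqrt\Psi)$, and define
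$$\mathrm{miss}(\hat f)=\mathbb P\big(\|\hat f(y)-x\|>\alpha\big),\qquad x\sim\mu,\quad y\sim q(\cdot\mid x).$$

A **$k$-measurement plan** consists of $k+1$ open-loop stretches, each of $0$ to $H-1$ steps, separated by $k$ exact measurements of the state. Each stretch may depend on earlier measurements and on randomness. Let $\mathcal L_k$ be the set of laws of the final state, and define
$$\mathsf C_k=\inf\Big\{C\ge1:\ \inf_{\nu\in\mathcal L_k}\ \sup_G\,\big(\mu(G)-C\nu(G)\big)\le\delta\Big\}.$$
This quantity measures how well $k$ measurements let a controller cover $\mu$. It involves neither observations nor learning.

**Theorem 3.1 (Rounds and measurements).**

1. *If $C>\mathsf C_{r-1}$, then for every emission satisfying Assumption 1, $r$ rounds suffice for $\mathbb E\,\mathrm{miss}\le2\delta$. The learner uses $\tilde O(\mathrm{poly}(C,1/\delta,\Psi,d,r,H,U)\log(2|\mathcal F|))$ episodes of length at most $rH+\kappa$.*
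2. *If $1\le C<\mathsf C_{r-1}$, there is a class with $\log|\mathcal F|\le\mathrm{poly}(r,H,d,\log(C\Psi U/\delta))$ for which guaranteeing $\mathbb E\,\mathrm{miss}<\delta/16$ in $r$ rounds requires at least $(\delta C/4)^{1/r}/(8H^2)$ episodes of length $H$.*

Thus, for fixed $r$ and up to the stated slack in accuracy and episode length, $r$ rounds suffice for efficient decoding exactly when $r-1$ measurements suffice for polynomial coverage.

**An example.** Take $A=I/2$, $B=Q=R=\Sigma_w=I$ and $\Sigma_0=\frac43I$. Under fixed open-loop inputs, the state is a translate of $\mathcal N(0,\frac43I)$. Under $\pi_\infty$ we have $\|A_\star\|\le\frac14$, so $\Sigma_t^\star\preceq\frac{13}{12}I$ for $t\ge1$. The ball $\{\|x\|^2\le1.2d\}$ therefore has $\mu$-measure $1-e^{-\Omega(d)}$. By Anderson's inequality, its open-loop measure is $e^{-\Omega(d)}$. Hence $\mathsf C_0=e^{\Omega(d)}$, and one round is exponentially costly.

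## 4 Discussion

The controllability index determines how often a decoder must be retrained in the worst case. Several questions remain open.

- Our hard emissions are discontinuous. Smooth observation maps might allow fewer rounds.
- As in the original model, policies do not read costs during an episode. Theorem 1.1 does not cover policies that do.
- Theorem 3.1 leaves a gap between $C^{1/r}$ and $\mathrm{poly}(C)$ when $r$ grows. We have also not optimized the powers of $\varepsilon$ in Theorem 1.2.

## Appendix A. Lower Bound

### A.1 Emissions That Unlock One Level per Round

Suppose $x\mapsto(\mathrm{sec}(x),\mathrm{pub}(x))$ is a Borel bijection from $\mathbb R^d$ onto $\mathcal A\times\mathcal B$, with $\mathcal A$ finite. Let $\mathrm{lev}:\mathbb R^d\to\{0,\dots,r\}$ be measurable. A **$k$-censored policy** sees $x_t$ when $\mathrm{lev}(x_t)<k$. Otherwise it sees only $\mathrm{pub}(x_t)$ and the fact that the state is censored.

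**Lemma A.1.** *Suppose that for each $k<r$, every $k$-censored policy visits a level above $k$ within one episode with probability at most $p\le1$. Then there are a class with $\log|\mathcal F|=O(rH\log(2|\mathcal A|H/p))$ and a random emission satisfying Assumption 1 with the following property. For any $r$-round learner, with probability at least $1-2np$ over training, both of the following hold conditionally on the training record.*

1. *Outside an independent event of probability at most $p$, the states in a fresh episode of any policy are distributed as under an $r$-censored policy.*
2. *The law of the observation from a fresh state of level $r$ depends on that state only through $\mathrm{pub}$.*

**Proof.** Take the smallest field $\mathbb F$ of characteristic two with $|\mathbb F|\ge\max(|\mathcal A|+1,H^2/p)$. Identify $\mathcal A$ with a subset of $\mathbb F\setminus\{0\}$. The keys $h_0,\dots,h_r$ are independent uniform polynomials over $\mathbb F$ of degree less than $H$.

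A state $x$ of level $l$ emits $(\mathrm{pub}(x),\omega,o_0,\dots,o_r)$, where $\omega\in\mathbb F$ is uniform and
$$o_j=\begin{cases}h_j(\omega),&j<l,\\ h_l(\omega)+\mathrm{sec}(x),&j=l,\\ \text{an independent uniform element},&j>l.\end{cases}$$
Given the keys, the first nonzero value of $o_j-h_j(\omega)$ is $\mathrm{sec}(x)$. Let $\mathcal F$ contain this decoder for every tuple of keys, using a default secret when decoding fails.

Let $\mathcal E_k$ be the event that round $i$ visits only levels below $i$, for each $i\le k$. Emissions from levels below $k$ do not involve $h_k,\dots,h_r$. So on $\mathcal E_k$, these keys remain independent and uniform given the other keys and the entire record of the first $k$ rounds. This record may include the latent states, and hence the costs.

Consider one further episode, and draw its values of $\omega$ in advance. They are distinct except with probability at most $p$. When they are distinct, the values of $h_k,\dots,h_r$ at these points are independent and uniform. The entries $o_k,\dots,o_r$ are then fresh uniform noise at every step. The remaining entries can be simulated from the $k$-censored view and $h_0,\dots,h_{k-1}$. The episode is therefore that of a $k$-censored policy.

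It follows that each episode of round $k+1$ violates $\mathcal E_{k+1}$ with conditional probability at most $2p$. A union bound gives $\mathbb P(\mathcal E_r)\ge1-2np$. Both conclusions follow from the preceding paragraph with $k=r$. ∎

### A.2 Proof of Theorem 1.1

**The system.** Let $g=\lfloor\sqrt\Psi\rfloor$, so that $g\ge(14(\kappa+1))^4$ and $g\ge\Psi^{2/5}$. Split the state into blocks $x^0,\dots,x^\kappa$ of dimension $d_0=d/(\kappa+1)$, and set
$$x^0_{t+1}=\frac{x_t^\kappa}{2g}+u_t^0+w_t^0,\qquad x^1_{t+1}=g(x_t^0+u_t^1)+w_t^1,\qquad x^i_{t+1}=x_t^{i-1}+w_t^i\quad(2\le i\le\kappa).$$
Take $Q=R=\Sigma_w=I$. The initial blocks are independent, with covariance $I$ for block $0$ and $g^2I$ for the others.

We have $A^{\kappa+1}=I/2$, $\|A^j\|\le g$ and $\mathcal C_\kappa\mathcal C_\kappa^\top\succeq I$. No input reaches block $\kappa$ in fewer than $\kappa$ steps, so the controllability index is $\kappa$.

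The Riccati recursion preserves the form $P=\mathrm{diag}(p_0I,\dots,p_\kappa I)$, and its fixed point satisfies
$$p_0=1+\frac{g^2p_1}{1+g^2p_1},\qquad p_\kappa=1+\frac{p_0}{4g^2(1+p_0)},\qquad p_i=1+p_{i+1}\quad(1\le i<\kappa).$$
The optimal inputs are
$$u^0=-\frac{p_0}{1+p_0}\cdot\frac{x^\kappa}{2g},\qquad u^1=-\frac{g^2p_1}{1+g^2p_1}\,x^0.\tag{3}$$
Thus $\|P\|\le\kappa+1$ and $\|K\|\le1$, and Assumption 3 holds.

**Secrets and levels.** Write each coordinate of $x^0$ as an integer, plus $a/g$ with $a\in\{0,\dots,g-1\}$, plus a remainder in $[0,1/g)$. The secret is the vector of digits $a$. The public part is the state with these digits set to zero.

Put $\rho=g^{1/4}\sqrt{d_0}$. Call block $i\ge1$ *quiet* if $\|x^i\|\le(\kappa+1-i)\rho$. The *streak* $S(x)$ is the largest $s\le\kappa$ such that blocks $1,\dots,s$ are all quiet. With $j=\lfloor\kappa/r\rfloor$, define
$$\mathrm{lev}(x)=\min(r,\lfloor S(x)/j\rfloor).$$
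Call time $t$ a *hit* if $g\|x_t^0+u_t^1\|\le(\kappa+1)\rho$, and let $\beta=g^{-d_0/2}$.

**A censored hit has conditional probability at most $\beta$.** Condition on the past, on the policy's randomness, and on $x_t^1,\dots,x_t^\kappa$. These determine whether $x_t$ is censored, and $x_t^0$ is Gaussian with identity covariance. If $x_t$ is censored, then $u_t^1$ is a function of the public part $v$ of $x_t^0$.

For fixed $v$, the secrets that give a hit are integer points in a ball of radius $\lambda\sqrt{d_0}$, where $\lambda=(\kappa+1)g^{1/4}$. Comparing volumes, there are at most $(\sqrt{2\pi e}(\lambda+\frac12))^{d_0}\le(7\lambda)^{d_0}$ of them.

Any univariate unit-variance Gaussian density $\varphi$ satisfies $\sum_{i\in\mathbb Z}\sup_{[i,i+1]}\varphi\le1+\int|\varphi'|\le2$. Hence the integral over $v$ of the largest density among the states with public part $v$ is at most $(2/g)^{d_0}$. The hit probability is therefore at most $(14\lambda/g)^{d_0}\le\beta$.

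**Levels are rarely skipped.** Gaussian concentration gives
$$\mathbb P(\|w_t^i\|>\rho)\le e^{-\sqrt g\,d_0/8}\le\beta^\kappa .$$
Suppose this event occurs for no $i\ge1$ during the episode. If block $i+1\ge2$ is quiet at time $t+1$, then block $i$ was quiet at time $t$. Hence $S(x_{t+1})\le S(x_t)+1$. Similarly, if block $1$ is quiet at time $t+1$, then $t$ was a hit.

Now suppose a $k$-censored policy reaches a level above $k$ at time $t$, so that $S(x_t)\ge(k+1)j$. Each of the preceding $\min(t,j)$ times then has streak at least $kj$ and is a censored hit. If $t<j$, the initial blocks $1,\dots,j-t$ must also be quiet. Each is quiet independently with probability at most $(\sqrt e\,\lambda/g)^{d_0}\le\beta$. In either case the probability is at most $\beta^j$.

Summing over times, Lemma A.1 applies with
$$p=(\kappa+1)H\beta^j\le(\kappa+1)H\,\Psi^{-d/(10r)},$$
where we used $\kappa+1\le2rj$. If $p>1$, the theorem is trivial.

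**Censored policies are suboptimal.** At time $t\ge1$, blocks $i>t$ do not depend on the policy. We remove their costs from $J_T$, which leaves differences between policies unchanged.

Under (3), induction shows that each coordinate of $x_t^0$ has variance at most $2$. For $x_t^i$, the variance is at most $i+1$ if $1\le i\le t$, and at most $g^2+\kappa$ otherwise. The remaining cost of $\pi_\infty$ is thus at most
$$d_0\big(5+\kappa(\kappa+3)/2\big)\le2(\kappa+1)^2d_0 .$$

Next consider an $r$-censored policy. If $\|x_t\|\le\rho$, then $x_t$ has level $r$. Having $\|x_{t+1}\|\le\rho$ as well requires a censored hit or $\|w_t^1\|>\rho$, which has probability at most $2\beta\le\frac12$. Hence $\mathbb E(\|x_t\|^2+\|x_{t+1}\|^2)\ge\rho^2/2$. The times $\kappa,\dots,T$ contain at least $T/4$ disjoint consecutive pairs, so the remaining average cost is at least $\rho^2/8$.

If $n\le1/(6p)$, Lemma A.1 shows that the learner's output behaves as an $r$-censored policy with probability at least $\frac12$. Averaged over the keys, its expected suboptimality is then at least
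$$\sqrt g\,d_0/16-2(\kappa+1)^2d_0>1 .$$
This proves the theorem. ∎

**The assumptions of Mhammedi et al.** A diagonal similarity with condition number at most $2g$ turns $A$ into $2^{-1/(\kappa+1)}$ times a permutation, which gives strong stability. Any two decoders differ by at most $\sqrt{d_0}$, which gives their growth condition. The last block of their inverse-dynamics matrix is $\mathcal C_\kappa^\top(\sum_{i<\kappa}A^iA^{i\top})^{-1}A^{\kappa-1}$, whose $d$-th singular value is at least $1/(2\kappa g^3)$.

## Appendix B. Learning Theory Tools

Let $D_{\mathrm H}^2(\mathbb P,\mathbb P')=\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'})^2$. Recall that $D_{\mathrm H}$ is a metric and that $D_{\mathrm H}^2\le\mathrm{KL}$. We use two elementary inequalities:
$$\mathbb E_{\mathbb P}Y\le2\,\mathbb E_{\mathbb P'}Y+2\|Y\|_\infty D_{\mathrm H}^2\quad\text{for }Y\ge0,\tag{4}$$
$$|\mathbb E_{\mathbb P}Y-\mathbb E_{\mathbb P'}Y|\le D_{\mathrm H}\sqrt{2(\mathbb E_{\mathbb P}Y^2+\mathbb E_{\mathbb P'}Y^2)}.\tag{5}$$
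The first follows from $p\le2p'+2(\sqrt p-\sqrt{p'})^2$, and the second from Cauchy–Schwarz.

**Lemma B.1.** *If $\mathbb P,\mathbb P'$ are nondegenerate centered Gaussians with $\mathrm{Cov}_{\mathbb P}\preceq2\,\mathrm{Cov}_{\mathbb P'}$, then*
$$\log\mathbb E_{\mathbb P}(d\mathbb P/d\mathbb P')^{1/2}\le\tfrac32\mathrm{KL}(\mathbb P\|\mathbb P').$$

**Proof.** By simultaneous diagonalization, it suffices to treat $\mathcal N(0,\lambda)$ and $\mathcal N(0,1)$ with $0<\lambda\le2$. The left side is
$$-\tfrac14\log\lambda-\tfrac12\log\big(1-\tfrac{\lambda-1}2\big)\le\tfrac14(\lambda-1-\log\lambda)+\tfrac18(\lambda-1)^2 .$$
On $(0,2]$ we have $(\lambda-1)^2\le4(\lambda-1-\log\lambda)$. Finally, $\mathrm{KL}=\frac12(\lambda-1-\log\lambda)$. ∎

**Proof of Proposition 2.3.** The powers of $A$ are bounded, so state and input norms are sub-Gaussian with parameter $\mathrm{poly}(D,\Psi,d)$. Clipping at radii $\mathrm{poly}(D,\Psi,d,\log N)$ therefore changes $L_t$ and $\Phi f_\star(y_t)$ by at most $1/N$ in mean square. By Lemma 2.1, the regression function of each clipped coordinate is within $O(1/N)$, in mean square, of both the corresponding coordinate of $\Phi x_t$ and a member of the class.

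Let $b'\ge1$ bound all predictions and clipped labels. The excess square loss over the regression function is bounded by $4b'^2$, and its second moment is at most $16b'^2$ times its mean. The class has a uniform $1/N$-net of size $|\mathcal F|\cdot O(b'N)^d$. Bernstein's inequality and a union bound over the net give expected error $O(b'^2(\log(2|\mathcal F|)+d\log(2b'N))/N)$. Summing over coordinates completes the proof. ∎

## Appendix C. Linear Control Theory

**Proof of Lemma 2.1.** Write $x_{t+j}=A^jx_t+\mathcal C_ju+w$, where $u=u_{t:t+j-1}$ and $w$ is centered and independent of $u$ and the past. Odd moments of $u$ vanish. The conditional mean of $u\|x_{t+j}\|_Q^2$ is therefore $2\sigma^2\mathcal C_j^\top QA^jx_t$. ∎

**Proof of Lemma 2.2.** Call a matrix *readable* if it is an explicit left multiple of $\Phi$, with multiplier of norm $\Psi^{O(1)}$. All sums below have at most $\kappa\le\Psi$ terms.

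First, $A^\kappa=Q^{-1}(\mathcal C_\kappa^+)^\top(\mathcal C_\kappa^\top QA^\kappa)$ is readable. So is $(A^iB)^\top QA^j$ for $i<j$: it is a block of $\Phi$ if $j\le\kappa$, and a multiple of $A^\kappa$ otherwise. The identity
$$A_\star^iB=A^iB+\sum_{h<i}A^hB\,(KA_\star^{i-1-h}B)$$
then shows that $(A_\star^iB)^\top QA^j$ is readable for $i<\min(j,\kappa)$.

The Riccati equation can be written as $P=Q+A_\star^\top PA$. Iterating it gives
$$-(R+B^\top PB)KA^j=\sum_{i<\kappa}(A_\star^iB)^\top QA^{i+j+1}+(A_\star^\kappa B)^\top PA^{\kappa+j+1}.$$
Thus $KA^j$ is readable for $0\le j<\kappa$. Finally, so is $A_\star^\kappa=A^\kappa+\sum_{h<\kappa}A_\star^hBKA^{\kappa-1-h}$. ∎

We also use two published perturbation bounds.

**Fact C.1 (Tu et al., 2016, Lemma 5.4).** If $X,\hat X$ have $d$ rows and $X$ has rank $d$, then some orthogonal $O$ satisfies
$$\|\hat X-OX\|_F^2\le\frac{\|\hat X^\top\hat X-X^\top X\|_F^2}{2(\sqrt2-1)\sigma_d(X)^2}.$$

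**Fact C.2 (Mania et al., 2019, Propositions 1–2).** There is an absolute constant $c'$ such that, under Assumption 3, perturbing $A,B$ by at most $\Delta\le\Psi^{-c'}$ in operator norm changes $P,K$ by at most $\Psi^{c'}\Delta$.

## Appendix D. Proofs for Phases I–III

### D.1 Proof of Theorem 2.4

Let $X=Q^{1/2}\mathcal C_{\kappa+1}$. The Gaussian fourth-moment formula shows that $\widehat{\mathcal G}$ has mean $X^\top X$, and its mean squared error is $\lesssim1/N$. By the choice of $\hat X$,
$$\|\hat X^\top\hat X-X^\top X\|_F\le2\|\widehat{\mathcal G}-X^\top X\|_F .$$
Since $\sigma_d(X)\ge1/\Psi$, Fact C.1 gives $\mathbb E\|\hat X-OX\|_F^2\lesssim1/N$.

Outside an event of probability $\lesssim1/N$, this error is below any prescribed inverse polynomial. In the new coordinates, $OX=[A\mathcal C_\kappa\mid B]=[A^\kappa B\mid\mathcal C_\kappa]$. So $\hat A,\hat B$ have error $\lesssim\|\hat X-OX\|_F$, and Fact C.2 extends this to $\hat P,\hat K$.

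If all powers of a matrix $Y$ have norm at most $a$, then $\|\hat Y^j-Y^j\|\le a((1+a\|\hat Y-Y\|)^j-1)$. This controls the powers of $\hat A$ and $\hat A_\star$. It also controls $\hat\Lambda$, which is a sum of polynomially many products of boundedly many of these quantities and well-conditioned inverses.

By Proposition 2.3, the decoded values of $A_\star^\kappa x_0$ and $A_\star^\kappa w_0$ have mean squared error $\lesssim\varrho$. Their fourth moments are $\lesssim1$. Cauchy–Schwarz then shows that their empirical second moments, and hence the $\hat Z_\tau$, have mean squared error $\lesssim\varrho$. ∎

### D.2 Proof of Theorem 2.5

**Part 1.** The case $\tau=0$ is trivial. Otherwise, $V\preceq\kappa\gamma I$ and $\widehat{\mathcal C}_\ell V\widehat{\mathcal C}_\ell^\top\preceq\eta^2I$. When Phase I succeeds, this gives $\mathcal C_\ell V\mathcal C_\ell^\top\preceq4\eta^2I$, and also $\|\hat Z_\tau-Z_\tau\|\le\eta^2$.

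By linearity, $x_\ell=x_\ell^\star+\mathcal C_\ell(v+\xi)$. If $\tau\le\kappa$, this is $x_\tau^\star+\mathcal C_\ell\xi$. If $\tau>\kappa$, it is
$$z+\sum_{i<\kappa}A_\star^iw_{\kappa-1-i}+\mathcal C_\kappa\xi .$$
In both cases $x_\ell$ is a centered Gaussian with
$$\Sigma_\tau^\star\preceq\mathrm{Cov}(x_\ell)\preceq\Sigma_\tau^\star+6\eta^2I\preceq(1+1/\bar r)\Sigma_\tau^\star .$$
The density ratio is therefore at most $(1+1/\bar r)^{d/2}$.

**Part 2.** We have $\prod_t\det V_t=\det V$, and $\widehat{\mathcal C}_\ell$ has rank at most $d$. Hence
$$\Theta\le\frac{\ell d_u}2\log\Big(1+\frac1\kappa\Big)+\frac d2\log\Big(1+\frac{\kappa\gamma\|\widehat{\mathcal C}_\ell\|^2}{\eta^2}\Big)=O(d\log\Psi),$$
where we used $d_u\le d$ and $r\le\kappa\le\Psi$.

**Part 3.** Let $\chi$ be a standard Gaussian vector that generates $z$, $x_0$ and the process noise. Then $\bar u$ is linear in $\chi$, and $\xi$ is independent of $\chi$. Each of the at most $\kappa$ blocks of $\bar u$ has covariance at most $\Psi^{O(1)}I$. For large enough $c$, it follows that $\mathrm{Cov}(\bar u)\preceq\gamma I$ and $\mathrm{Cov}(u)\preceq\sigma^2I$.

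Let $\mathbb P$ be the law of $(\chi,u_{<t})$. Let $\mathbb P'$ keep the law of $(\chi,u_{<s})$ but replace $u_s,\dots,u_{t-1}$ by independent noise. Then $d\mathbb P/d\mathbb P'=W_{s,t}$. A positive semidefinite $2\times2$ block matrix is at most twice its block diagonal, so $\mathrm{Cov}_{\mathbb P}\preceq2\,\mathrm{Cov}_{\mathbb P'}$. Moreover,
$$\mathrm{KL}(\mathbb P\|\mathbb P')=\sum_{j=s}^{t-1}\Big(\theta_j+\frac{\mathbb E\|u_j\|^2}{2\sigma^2}-\frac{d_u}2\Big)\le\sum_{j=s}^{t-1}\theta_j .$$
Lemma B.1 completes the proof. ∎

### D.3 Proof of Theorem 2.6

Condition on a successful Phase I. A direct induction over rounds would multiply their likelihood ratios and lose the factor $1/r$ in the exponent. We avoid this by comparing all intermediate policies under one stopping rule.

**Stopping.** Fix $M\ge1$, and write $W_t=W_{t_k,t}$ for $t\in I_k$. Stop the path $(z,x_0,y_0,u_0,\dots)$ just after $y_t$ at the first time $t$ with $W_t>M$ or $\|m_t\|>b$. Let $E_t$ be the event that it is not stopped at any time up to $t$. Set
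$$Y_t=\mathbf 1_{E_t}\|\mathrm{clip}_b\,\hat m_t-m_t\|^2\le\min(4b^2,\|\hat m_t-m_t\|^2).$$
Let $\mathbb P_k$ be the law of the stopped path when we use the learned input laws before time $t_{k+1}$ and the ideal laws (2) afterwards. Thus $\mathbb P_0$ is the stopped ideal bridge.

**One round.** The matrices $V$ and $V^{-1}$ have polynomial norms. The coefficients in (1) and (2) are therefore $\lesssim1$, and their estimates have error $\lesssim\Delta$. Since the learned means are clipped, Proposition 2.3 applies under $\mathbb Q_k$ whatever happened in earlier rounds. It gives
$$\mathbb E\,\mathbb E_{\mathbb Q_k}\|\hat m_t-m_t\|^2\lesssim\varrho+\Delta^2,\qquad t\in I_k,$$
where the outer expectation is over training.

On $E_t$, the density of $\mathbb P_{k-1}$ with respect to $\mathbb Q_k$, for the path through $y_t$, is exactly $W_t\le M$. Hence
$$\mathbb E\,\mathbb E_{\mathbb P_{k-1}}Y_t\lesssim M(\varrho+\Delta^2),\qquad t\in I_k.\tag{6}$$

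**All rounds.** The laws $\mathbb P_{k-1}$ and $\mathbb P_k$ differ only in the means of the Gaussian inputs at times in $I_k$. By the chain rule,
$$\mathrm{KL}(\mathbb P_{k-1}\|\mathbb P_k)\le\tfrac12\|V^{-1}\|\sum_{t\in I_k}\mathbb E_{\mathbb P_{k-1}}Y_t .$$
Since $r'\le\kappa+1$, the triangle inequality and (6) give $\mathbb E\,D_{\mathrm H}^2(\mathbb P_0,\mathbb P_{r'-1})\lesssim M(\varrho+\Delta^2)$. Combining this with (4), and with (6) at $t=\ell$, we obtain
$$\mathbb E\,\mathbb E_{\mathbb P_0}Y_\ell\lesssim M(\varrho+\Delta^2).$$

**Removing the stopping.** This step involves only the ideal bridge. There, every $m_t$ is a centered Gaussian with covariance at most $\sigma^2I$, so the events $\|m_t\|>b$ contribute $\lesssim1/N$ to the error. Therefore
$$\mathbb E\,\mathbb E_{\rm ideal}\|\hat\pi_\tau(y_\ell)-Kx_\ell\|^2\lesssim M(\varrho+\Delta^2)+\max_t\mathbb P_{\rm ideal}(W_t>M).$$

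If $r>\kappa$, all intervals are singletons and $W_t\equiv1$, so we take $M=1$. Otherwise we take $M=e^{\Theta/r}\varrho^{-2/3}$. Theorem 2.5(3) and Markov's inequality then give
$$\mathbb P_{\rm ideal}(W_t>M)\le e^{3\Theta/(2r)}M^{-1/2}=e^{\Theta/r}\varrho^{1/3}=M\varrho .$$

By Theorem 2.5(2), $e^{\Theta/r}\le\Psi^{O(d/r)}$. The emission is the same under every policy, so Theorem 2.5(1) transfers the error bound to $\pi_\infty$ at the cost of a factor $e^{d/(2\bar r)}$. Averaging over Phase I with Theorem 2.4 completes the proof. ∎

## Appendix E. Proof of Theorem 3.1

**Discretization.** Let $\zeta=\delta/(100C)$. Tile a large box with cubic cells of side $\lambda\le\alpha$. To *average* a law, move its mass outside the box to a fixed cell and make it uniform within each cell. Let $\bar\mu$ be the average of $\mu$.

In the *cell system*, the initial law is averaged, and $x_{t+1}$ is drawn from the average of $\mathcal N(A[x_t]+Bu_t,\Sigma_w)$, where $[x]$ is the corner of the cell containing $x$. In this system, the offsets $x_t-[x_t]$ are fresh uniform noise.

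All Gaussians involved have covariance at least $I/\Psi$. Smoothing within cells and rounding the mean therefore change each transition by at most $\lambda\,\mathrm{poly}(\Psi,d)$ in total variation. The true states have polynomially bounded second moments. We can thus choose the box size and $1/\lambda$ to be $\mathrm{poly}(\Psi,d,r,H,U,1/\zeta)$ so that:

- $\mu$ and $\bar\mu$ are within $\zeta$ in total variation;
- under any policy, the paths of length $rH$ in the two systems are within $\zeta$ in total variation.

A *cell plan* is an $(r-1)$-measurement plan that uses only the cells of the measured states.

**Part 1.** Choose a plan with $\sup_G(\mu(G)-C\nu(G))\le\delta+\zeta$. Run it in the cell system, replacing the offsets it sees by independent uniform ones. The result is a cell plan with the same law for the final cell, and its final state is uniform within that cell. Returning to the true system, this cell plan has a final law $\nu$ with
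$$\sup_G(\mu(G)-C\nu(G))\le\delta+\zeta+2(1+C)\zeta\le1.05\,\delta.\tag{7}$$

In round $k$, execute its first $k$ stretches, replacing measurement $i<k$ by the cell of $\hat f_i(y)$. Then play $\kappa$ uniform inputs from $\{\pm U/\sqrt{d_u}\}^{d_u}$. Since $A^\kappa$ is readable and $\|A^{-\kappa}\|\le\Psi$, Proposition 2.3 yields a decoder $\hat f_k$ for the whole state at the end of stretch $k$. For any inverse polynomial $\beta\le\alpha$, polynomially many episodes make its mean squared error at most $\beta^3$. Its error then exceeds $\beta$ with probability at most $\beta$.

A decoded cell can be wrong only if this happens or if the state is within $\beta$ of a cell boundary or outside the box. The probability that any state in the episode is within $\beta$ of a boundary is $O(rHd\beta(1/\lambda+\sqrt\Psi))$. We extend the grid to all of $\mathbb R^d$, so that states outside the box are recognized in the same way.

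Choose $\beta$ so that the decoding and boundary probabilities sum to at most $\zeta$. The executed plan and the exact cell plan can then be coupled to agree with probability at least $1-\zeta$, averaged over training. So $\hat f_r$ misses with probability at most $2\zeta$ under $\nu$. By (7), $\mathbb E\,\mathrm{miss}(\hat f_r)\le1.05\delta+2C\zeta\le2\delta$.

**Part 2.** Let $p_0=(4/(\delta C))^{1/r}$ and $p=2H^2p_0$. We may assume $p\le1$.

The final laws $\bar\nu$ of cell plans in the cell system form a convex set. Since $C<\mathsf C_{r-1}$, each satisfies $\max_\psi\langle\psi,\bar\mu-C\bar\nu\rangle\ge\delta/2$, where $\psi$ ranges over $[0,1]$-valued functions of the cell. By the finite-dimensional minimax theorem, one $\psi$ works for all $\bar\nu$. The set $G_r=\{\psi\ge\delta/4\}$ then satisfies
$$\bar\mu(G_r)\ge\delta/4,\qquad\bar\nu(G_r)\le p_0^r\quad\text{for every cell plan}.\tag{8}$$

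For $k=r-1,\dots,1$, let $G_k$ consist of the cells from which some open-loop stretch ends in $G_{k+1}$ with probability greater than $p_0$. Stretches of length zero show that $G_k\supseteq G_{k+1}$. No stretch from the initial law ends in $G_1$ with probability greater than $p_0$, since chaining $r$ such stretches would contradict (8).

Let $\mathrm{sec}(x)$ be the cell of $x$, extended periodically outside the box. Let $\mathrm{pub}(x)$ consist of the offset and the translate of the box that contains $x$. Let $\mathrm{lev}(x)$ be the number of sets $G_k$ containing $\mathrm{sec}(x)$.

Consider a $k$-censored policy in the cell system, and condition on its randomness and on all offsets. Suppose it is in $G_{k+1}$ at time $t$, and that $s<t$ was its last uncensored time. Then $x_s\notin G_k$. While the states remain censored, its inputs form a sequence determined at time $s$. So for fixed $(s,t)$, this event has probability at most $p_0$. The same bound holds when there is no uncensored time, because $G_{k+1}\subseteq G_1$. Summing over at most $H^2$ cases and returning to the true system gives probability at most $H^2p_0+\zeta\le p$. Hence Lemma A.1 applies.

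If $n\le1/(4p)$, the lemma's second conclusion holds with probability at least $\frac12$. In that case, for $x\sim\bar\mu$ conditioned on $G_r$, the prediction $\hat f(y)$ is independent of the cell of $x$. An accurate prediction requires this cell to lie in a coordinate slab of half-width $2\alpha$ around the prediction. Any such slab has $\bar\mu$-mass at most $4\alpha\sqrt{\Psi/(2\pi)}+\zeta\le\delta/10+\zeta$.

The conditional expected miss probability under $\mu$ is therefore at least $\delta/4-\delta/10-2\zeta\ge\delta/8$. So $\mathbb E\,\mathrm{miss}<\delta/16$ forces $n>1/(4p)$, as claimed. ∎

## Appendix F. Proof of the Main Theorem

Let $e=\sum_{\tau=0}^Te_\tau$, and compare the laws of $(x_t,y_t)_{t\le T}$ under $\pi_\infty$ and $\hat\pi$. Their Gaussian transitions differ only in the mean, so
$$\mathrm{KL}(\pi_\infty\|\hat\pi)=\frac12\sum_{t<T}\mathbb E_{\pi_\infty}\|B(\hat\pi_t(y_t)-Kx_t)\|^2_{\Sigma_w^{-1}}\lesssim e .$$

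Put $Y=\frac1T\sum_{t=1}^T(\|x_t\|_Q^2+\|\hat\pi_t(y_t)\|_R^2)$, so that $J_T(\hat\pi)=\mathbb E_{\hat\pi}Y$. The learned policy is clipped and the powers of $A$ are bounded, so $Y$ has second moment $\lesssim1$ under both policies. Inequality (5) gives $|J_T(\hat\pi)-\mathbb E_{\pi_\infty}Y|\lesssim\sqrt e$. Cauchy–Schwarz gives $|\mathbb E_{\pi_\infty}Y-J_T(\pi_\infty)|\lesssim\sqrt e$.

Phase I fails with probability $\lesssim\varrho$, and even then both costs are $\lesssim1$. By Theorem 2.6 and Jensen's inequality,
$$\mathbb E|J_T(\hat\pi)-J_T(\pi_\infty)|\lesssim\begin{cases}\varrho^{1/2},&r>\kappa,\\ \Psi^{O(d/r)}\varrho^{1/6},&r\le\kappa.\end{cases}$$
The algorithm uses $O(T\kappa^2N)$ episodes, each ending by time $2\kappa$, in at most $\min(r,\kappa+1)$ rounds. Choosing $N$ to make the right side at most $\varepsilon$ proves Theorem 1.2. ∎

## References

- P. Amortila, D. J. Foster, N. Jiang, A. Krishnamurthy, Z. Mhammedi (2024). Reinforcement learning under latent dynamics: Toward statistical and algorithmic modularity. arXiv:2410.17904.
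- Y. Chen, T. Georgiou, M. Pavon (2016). Optimal steering of a linear stochastic system to a final probability distribution, Part I. *IEEE Transactions on Automatic Control*.
- N. Golowich, A. Moitra, D. Rohatgi (2024). Exploration is harder than prediction. arXiv:2404.03774.
- A. Hotz, R. Skelton (1987). Covariance control theory. *International Journal of Control*.
- J. Huang, J. Chen, L. Zhao, T. Qin, N. Jiang, T.-Y. Liu (2022). Towards deployment-efficient reinforcement learning: Lower bound and optimality. arXiv:2202.06450.
- E. Johnson, C. Pike-Burke, P. Rebeschini (2024). Sample-efficiency in multi-batch reinforcement learning. arXiv:2310.01616.
- H. Mania, S. Tu, B. Recht (2019). Certainty equivalence is efficient for linear quadratic control. arXiv:1902.07826.
- Z. Mhammedi, D. J. Foster, M. Simchowitz, D. Misra, W. Sun, A. Krishnamurthy, A. Rakhlin, J. Langford (2020). Learning the linear quadratic regulator from nonlinear observations. arXiv:2010.03799.
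- S. Ross, J. A. Bagnell (2010). Efficient reductions for imitation learning. *AISTATS*.
- Y. Song, L. Wu, D. J. Foster, A. Krishnamurthy (2024). Rich-observation reinforcement learning with continuous latent dynamics. arXiv:2405.19269.
- Y. Tian, K. Zhang, R. Tedrake, S. Sra (2022, 2026). Cost-driven representation learning for linear quadratic Gaussian control, Parts I and II. arXiv:2212.14511, arXiv:2603.07437.
- H. Touchette, S. Lloyd (2000). Information-theoretic limits of control. *Physical Review Letters*.
- S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi, B. Recht (2016). Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*.
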